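# Optimal Error and Gradient Complexity in Differentially Private Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) Riemannian variance reduction is known to minimize a strongly geodesically convex average of $n$ smooth losses with $\widetilde O(n+\zeta\kappa^2)$ gradient evaluations and an error about $\zeta\kappa$ times the Euclidean optimum. Here $\kappa$ is the condition number and $\zeta$ is a curvature constant. We remove both factors from the error. On every manifold of dimension $d$, once $n\epsilon\ge\kappa\sqrt{d\log(1/\delta)}$, our algorithm attains the optimal Euclidean error, up to an absolute constant, with $\widetilde O(n+\kappa\sqrt n)$ gradient evaluations. We show that this cost is optimal at high accuracy, even without privacy. In particular, the Euclidean rate $n+n^{3/4}\sqrt\kappa$ is unattainable on the hyperbolic plane. Under concentrated DP, we determine the worst-case risk over manifolds up to absolute constants for every sample size. The same method improves the known guarantees for Polyak–Łojasiewicz and general nonconvex objectives.

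## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much one record can affect the distribution of a learned model. For empirical risk minimization, the most widely used way to enforce it is to add noise to gradients (Bassily et al., 2014; Wang et al., 2017).

Many parameters of interest, such as covariance matrices, subspaces and hyperbolic embeddings, lie on Riemannian manifolds. Reimherr et al. (2021) began the study of privacy in this setting, and Han et al. (2022) extended gradient perturbation to it. Utpala et al. (2023) lowered the computational cost with a variance reduced method, DP-RSVRG. For strongly geodesically convex objectives, however, both its error and its cost grow with the condition number and the curvature. It was not known whether this growth is necessary.

We answer this question with an algorithm and two lower bounds. Suppose that the losses are $L_0$-Lipschitz and $L$-smooth, and that their average is $\mu$-strongly geodesically convex. For $\rho$-zero-concentrated DP (zCDP), write

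$$\kappa=\frac L\mu\ge1,\qquad r=\frac{\sqrt d}{n\sqrt\rho}.$$

For $(\epsilon,\delta)$-DP, the upper bounds hold with $r=3\sqrt{d\log(1/\delta)}/(n\epsilon)$. Our contributions are the following.

1. **A curvature-free guarantee.** We obtain excess risk $O\big(\frac{L_0^2}{\mu}\min\{1,r^2+\kappa^2r^4\}\big)$ with $\widetilde O(n+\kappa\sqrt n+n\kappa^2r^2)$ gradient evaluations. The risk bound hides no logarithms.
2. **Optimal error.** Under zCDP, this is the worst-case minimax risk over $d$-dimensional manifolds, for all $n$, $\kappa$ and $d\ge2$. Negative curvature forces the term $\kappa^2r^4$.
3. **Optimal cost.** Every randomized algorithm, private or not, needs $\widetilde\Omega(n+\kappa\sqrt n)$ gradient evaluations to bring the error slightly below $L_0^2/(\mu n)$. Our algorithm matches this whenever its guarantee is that small.

**Organization.** Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithm and its guarantees. Section 4 gives the lower bounds and compares the methods, and Section 5 concludes. All proofs are in Appendix A.

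## 2 Preliminaries and related work

**Riemannian geometry.** Let $\mathcal M$ be a complete Riemannian manifold of dimension $d$. Let $\mathcal W\subseteq\mathcal M$ be a closed set in which any two points are joined by a minimizing geodesic. We fix one such geodesic for each pair. The inverse exponential map $\mathrm{Exp}_w^{-1}(w')$ and the parallel transport $\mathrm{PT}^{w\to w'}$ refer to it.

If $\mathcal W$ has diameter $D$ and sectional curvature at least $-K<0$, its curvature constant is $\zeta=\sqrt KD\coth(\sqrt KD)$. In nonnegative curvature, $\zeta=1$. Our upper bounds make no assumption on $\zeta$.

We write $\mathbb H^d$ for hyperbolic space of curvature $-1$. There, at distance $D$ from $p$, the Hessian of $\frac12\mathrm{dist}^2(\cdot,p)$ has eigenvalues $1$ and $D\coth D\le1+D$.

**Function classes.** The objective is $F=\frac1n\sum_{i=1}^nf_i$, where $f_i=f(\cdot;z_i)$, and $F^*=\inf_{\mathcal W}F$. A public starting point $w^0\in\mathcal W$ is given. One call to the incremental first-order oracle (IFO) returns $f_i(w)$ and $\operatorname{grad}f_i(w)$ for a chosen pair $(i,w)$.

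**Assumption 1.** *Each $f_i$ satisfies $\|\operatorname{grad}f_i\|\le L_0$ on $\mathcal W$. Along every geodesic segment in $\mathcal W$, its gradient is $L$-Lipschitz with respect to parallel transport.*

The function $F$ is $\mu$-strongly geodesically convex (g-convex) if, for all $w,w'\in\mathcal W$,

$$F(w')\ge F(w)+\langle\operatorname{grad}F(w),\mathrm{Exp}_w^{-1}(w')\rangle+\tfrac\mu2\mathrm{dist}^2(w,w').$$

It satisfies the Polyak–Łojasiewicz (PL) condition if $F-F^*\le\tau\|\operatorname{grad}F\|^2$. The individual losses may be nonconvex in both cases.

The letters $c,C$ denote positive absolute constants. In upper bounds, $\widetilde O$ hides powers of $\log(n+1/r+2)$.

**Differential privacy.** Two datasets are adjacent if they differ in one record. A mechanism is $\rho$-zCDP if its output laws on adjacent datasets have Rényi divergence at most $a\rho$ at every order $a>1$. We use the following facts from Bun & Steinke (2016).

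- Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- On datasets differing in $m$ records, the output laws have KL divergence at most $m^2\rho$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

In particular, $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP when $\epsilon\le\log(1/\delta)$.

**Differential privacy on manifolds.** Han et al. (2022) perturb gradients with the tangent Gaussian $\mathcal N_w(0,\sigma^2)$, which is $\mathcal N(0,\sigma^2I_d)$ in any orthonormal basis of $T_w\mathcal M$. Utpala et al. (2023) give fast samplers for it. Their Theorems 6, 7 and 8 treat the strongly g-convex, nonconvex and PL classes, and are the results we improve.

**Variance reduction.** Recursive gradient estimators such as SPIDER (Fang et al., 2018) were brought to manifolds by Zhou et al. (2019). In Euclidean space, Arora et al. (2023) used the low sensitivity of gradient differences to reach gradient norm $r^{2/3}$. Menart et al. (2024) combined this idea with restarts under PL-type conditions.

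Our estimator is the binary tree estimator of Asi et al. (2021), with normalized steps as in Arora et al. (2023). We run it for many passes, with noise levels and batch sizes that depend on the level in the tree. The summable allocation of privacy across restarts is in the spirit of Feldman et al. (2020).

**Oracle lower bounds.** In Euclidean space, strongly convex sums of nonconvex functions can be minimized with about $n+n^{3/4}\sqrt\kappa$ calls (Shalev-Shwartz, 2016; Allen-Zhu, 2018). Hamilton & Moitra (2021) used exponential volume growth to rule out acceleration on the hyperbolic plane for a single function with a noisy oracle. Criscitiello & Boumal (2022) handled exact oracles by perturbing a squared distance. We use both ideas. Their bounds are at most of order $\kappa$ and do not involve $n$.

Peng et al. (2026) recently obtained the factor $\sqrt n$ under individual smoothness for Euclidean nonconvex and PL sums. Our use of weakly biased coefficients is in the spirit of their "dense weak hiding".

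## 3 Private Riemannian optimization with a tree estimator

We call the method DP-RTree. One stage has an accuracy parameter $\alpha\le L_0$, a length $T$ and a weight $\theta\in(0,1]$. Put

$$\eta=\alpha/L,\qquad J=\lceil\log_2(L_0/\alpha)\rceil,\qquad\lambda=12\log(2n/r).$$

The *level* of a step $t\in\{0,\dots,T-1\}$ is the largest $j\le J$ such that $2^j$ divides $t$. Let $N_j$ be the number of steps of level $j$. For each level with $N_j>0$, set

$$\omega_j=\frac{\theta}{(J-j+1)^2},\qquad\sigma_j=\frac{\omega_j\alpha}{\sqrt d},\qquad\gamma_j=\frac{12r^24^jN_j}{\omega_j^3},$$

$$b_j=\min\left\{n,\left\lceil n\gamma_j+\frac{\lambda n}{N_j}+\frac{4^j}{\omega_j^2}\right\rceil\right\}.$$

A step $t$ of level $j$ uses a uniformly random $b_j$-element subset $I_t\subseteq[n]$. The batches are independent and are drawn before the data are read. They are *balanced* if, for each $j$, no index lies in more than $2N_jb_j/n$ batches of level $j$.

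Let $\mathrm{clip}_a(v)=\min\{1,a/\|v\|\}v$. The set of feasible steps at $w$ is

$$U(w)=\{u\in T_w\mathcal M:\ \|u\|\le\eta,\ \mathrm{Exp}_w(su)\in\mathcal W\text{ for all }s\in[0,1]\}.$$

**Algorithm 1: one stage of DP-RTree**

*Input:* $w_0,\alpha,T,\theta$ and the batches. For $t=0,\dots,T-1$, with $j$ the level of $t$:

1. If $j=J$, set $\bar v=0$ and $g_i=\operatorname{grad}f_i(w_t)$.
2. If $j<J$, set $t'=t-2^j$, $\bar v=\mathrm{PT}^{w_{t'}\to w_t}v_{t'}$ and $g_i=\operatorname{grad}f_i(w_t)-\mathrm{PT}^{w_{t'}\to w_t}\operatorname{grad}f_i(w_{t'})$.
3. Set $v_t=\bar v+\frac1{b_j}\sum_{i\in I_t}\mathrm{clip}_{2^j\alpha}(g_i)+\xi_t$, where $\xi_t\sim\mathcal N_{w_t}(0,\sigma_j^2)$.
4. Choose $u_t\in\arg\min_{u\in U(w_t)}\langle v_t,u\rangle$ and set $w_{t+1}=\mathrm{Exp}_{w_t}(u_t)$.

*Output I:* $w_T$.

*Output II:* a uniformly random one of the $T/2$ iterates $w_t$ with the smallest $\|v_t\|$.

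Only the $g_i$ with $i\in I_t$ are evaluated. Step 4 makes no IFO calls, and it reduces to $u_t=-\eta v_t/\|v_t\|$ whenever that step is feasible.

**Algorithm 2: DP-RTree with restarts**

1. Set $\alpha_k=2^kC_1L_0(r+\kappa r^2)$, where $C_1$ is a large absolute constant. Let $K$ be the least $k\ge0$ with $64\alpha_k\ge L_0$. If $K=0$, return $w^0$.
2. Give stage $k$ the parameters $\alpha=\alpha_k$, $T=\lceil128\kappa\rceil$ and $\theta=(k+1)^{-2}$. Draw the batches of stages $0,\dots,K$. If some stage is unbalanced, return $w^0$.
3. Starting from $w^0$, run stages $K,K-1,\dots,0$ in succession with Output I. Return the last point as $w^{\rm priv}$.

### 3.1 Privacy guarantee

Let $C_0\ge1$ be a sufficiently large absolute constant. Call a stage *admissible* if $\alpha\le L_0$ and

$$C_0r^2\left(\frac{TL_0}{\alpha}+\frac{L_0^2}{\alpha^2}\right)\le\theta^3.\tag{1}$$

**Claim 1.** *For any fixed balanced batches, the sequence $(v_t,w_{t+1})_{t<T}$ of an admissible stage is $\frac{\pi^2}{18}\theta\rho$-zCDP.*

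**Claim 2.** *All stages of Algorithm 2 are admissible, and the algorithm is $\rho$-zCDP.*

Because of clipping, privacy holds for arbitrary differentiable losses. The proofs use no amplification by subsampling, so they need no side condition on the noise level.

### 3.2 Utility guarantee

Write $e_t=v_t-\operatorname{grad}F(w_t)$, and let $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$ be the subgaussian norm.

**Lemma 3.** *Under Assumption 1, run an admissible stage without the balance check.*

1. *For every $t$, the variable $\|e_t\|$ has subgaussian norm at most $C\theta\alpha$.*
2. *The stage makes $\widetilde O\big(\theta^{-3}(n+T\sqrt n+nT^2r^2)\big)$ IFO calls.*
3. *Its batches are unbalanced with probability at most $r^3/8$.*

**Theorem 4 (Utility under geodesic strong convexity).** *Let Assumption 1 hold and let $F$ be $\mu$-strongly g-convex. Then Algorithm 2 makes $\widetilde O(n+\kappa\sqrt n+n\kappa^2r^2)$ IFO calls, and*

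$$\mathbb E[F(w^{\rm priv})-F^*]\le C\frac{L_0^2}{\mu}\min\{1,\ r^2+\kappa^2r^4\}.$$

*In particular, suppose that $\epsilon\le\log(1/\delta)$ and $n\epsilon\ge\kappa\sqrt{d\log(1/\delta)}$. Then an $(\epsilon,\delta)$-DP algorithm attains excess risk $O\big(\frac{L_0^2d\log(1/\delta)}{\mu n^2\epsilon^2}\big)$ with $\widetilde O(n+\kappa\sqrt n)$ calls.*

Without convexity, we need the iterates to stay in $\mathcal W$ unaided, as the analysis of DP-RSVRG does.

**Assumption 2.** *At every step, $-\eta v_t/\|v_t\|\in U(w_t)$. This is automatic if $\mathcal W=\mathcal M$.*

**Theorem 5 (Utility under the PL condition).** *Let Assumptions 1 and 2 hold, and let $F$ satisfy the PL condition with $\tau\ge1/(2L)$. Then the conclusions of Theorem 4 hold with $\mu=1/(2\tau)$.*

**Theorem 6 (Utility for nonconvex functions).** *Let Assumptions 1 and 2 hold, and let $F(w^0)-F^*\le\Delta$. Put*

$$\alpha=C_1\big((L\Delta L_0r^2)^{1/3}+L_0r\big),\qquad T=2\lceil L\Delta/\alpha^2\rceil,\qquad\theta=1.$$

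*Return $w^0$ if $\alpha>L_0$ or the batches are unbalanced. Otherwise return Output II of one stage. This algorithm is $\rho$-zCDP, makes $\widetilde O(n+T\sqrt n+nT^2r^2)$ IFO calls, and satisfies $\mathbb E\|\operatorname{grad}F(w^{\rm priv})\|^2\le C\alpha^2$.*

## 4 Lower bounds

In this section, a *model space* is $\mathbb R^d$ or a rescaling of $\mathbb H^d$, with $d\ge2$. We identify each record with its loss function.

### 4.1 Optimality of the error

**Theorem 7 (Error lower bounds).** *Let $\rho\le1$.*

*(a) For all $n$, $L_0$, $L\ge\mu$ and $\bar\zeta\in[1,\infty]$, there is a ball $\mathcal W$ in a model space with $\zeta\le\bar\zeta$ and the following property. For every $\rho$-zCDP algorithm, some dataset of $\mu$-strongly g-convex losses satisfying Assumption 1 has*

$$\mathbb E[F(w^{\rm priv})-F^*]\ge c\frac{L_0^2}{\mu}\min\{1,\ \bar\zeta r^2,\ r^2+\kappa^2r^4\}.$$

*(b) Let $r\le L\Delta/L_0^2\le r^{-2}$, and let $\mathcal W=\mathcal M$ be hyperbolic space of curvature $-L^2/L_0^2$. For every $\rho$-zCDP algorithm, some dataset satisfying Assumption 1 and $F(w^0)-F^*\le\Delta$ has*

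$$\mathbb E\|\operatorname{grad}F(w^{\rm priv})\|^2\ge c(L\Delta L_0r^2)^{2/3}.$$

These bounds place no limit on computation. With $\bar\zeta=\infty$, part (a) matches Theorem 4 up to an absolute constant. Part (b) matches Theorem 6 in the stated range.

### 4.2 Optimality of the gradient complexity

**Theorem 8 (IFO lower bound).** *Let $n$ exceed an absolute constant, let $L\ge\mu$ and $L_0$ be arbitrary, and put $\ell=\log(n\kappa)$. There is a ball $\mathcal W$ in a model space with the following property. Suppose a randomized algorithm makes at most $Q$ IFO calls and has expected excess risk at most $cL_0^2/(\mu n\ell^2)$ whenever Assumption 1 holds and $F$ is $\mu$-strongly g-convex. Then*

$$Q\ge c\left(n+\frac{\kappa\sqrt n}{\ell^2}\right).$$

The hard objective is close to the squared distance from a hidden leaf of a binary tree in $\mathbb H^d$. We expand this squared distance into one localized term for each node on the path to the leaf. Each loss contains the terms of *all* nodes, with coefficients of size about $\sqrt n$. The coefficients average to one on the path and to zero off it.

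The geometric part of the proof shows that the derivatives of all these terms sum to $O(N\log N)$ for a tree of depth $N$. The depth can therefore be about $\kappa/\sqrt n$. The probabilistic part shows that advancing $O(\ell)$ levels along the path takes $\Omega(n)$ calls.

### 4.3 Discussion: DP-RSGD vs DP-RSVRG vs DP-RTree

The table omits logarithmic factors, and the initial-distance factors that appear in the earlier Riemannian statements.

| Method | Excess risk, in units of $L_0^2/\mu$ | IFO calls |
|---|---|---|
| DP-RSGD (Han et al., 2022) | $\zeta r^2$ | $n^2$ |
| DP-RSVRG (Utpala et al., 2023) | $\zeta\kappa r^2$ | $n+\zeta\kappa^2$ |
| DP-RSVRG with restarts, PL | $\kappa r^2$ | $\zeta^{1/2}\kappa n^{2/3}$ |
| Menart et al. (2024), Euclidean PL | $\kappa r^2$ | $n\kappa$ |
| DP-RTree | $\min\{1,r^2+\kappa^2r^4\}$ | $n+\kappa\sqrt n+n\kappa^2r^2$ |

1. **Strongly g-convex: error.** Since $\min\{1,r^2+\kappa^2r^4\}\le2\kappa r^2$, our error bound is never worse in order than that of DP-RSVRG. For $\kappa r=O(1)$, it gains the full factor $\zeta\kappa$. It then meets the Euclidean $(\epsilon,\delta)$-DP lower bound in the usual range of privacy parameters (Bassily et al., 2014; Steinke & Ullman, 2016). The bound of Han et al. is smaller when $\zeta\ll\kappa^2r^2$. Theorem 7(a) shows that no zCDP method improves on the better of the two.
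2. **Strongly g-convex: cost.** If $r^2+\kappa^2r^4\le c/(n\ell^2)$, then $n\kappa^2r^2\le\kappa\sqrt n$ and Theorem 8 applies. In this regime DP-RTree is simultaneously optimal in error under zCDP and, up to logarithms, in cost.
3. **PL condition.** For $\kappa r=O(1)$, Theorem 5 removes a factor $\kappa$ from both PL bounds in the table, including the Euclidean one.
4. **Nonconvex.** Theorem 6 improves the squared gradient norm of DP-RSVRG from $r$ to $r^{4/3}$. In Euclidean space this rate is due to Arora et al. (2023). We extend it to all manifolds, and show that it is tight under zCDP in every dimension $d\ge2$.

## 5 Conclusion

For smooth losses, private strongly g-convex optimization admits error and cost guarantees that do not depend on curvature. Hyperbolic space shows that they are optimal in the senses stated above. Two limitations remain. The necessity of the term $\kappa^2r^4$ is proved under zCDP only, so we claim optimal error under $(\epsilon,\delta)$-DP only for $\kappa r=O(1)$. Also, the cost is optimal in the worst case over manifolds at high accuracy, and it may be improvable at low accuracy or for small $\zeta$.

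## A Proofs

### A.1 Proofs of Section 3.1

#### A.1.1 Proof of Claim 1

We have $N_j\le T2^{-j}$ for $j<J$, and $N_J\le T2^{-J}+1$. Hence $4^jN_j\le2^{j-J}(T2^J+4^J)$. Since $2^J\le2L_0/\alpha$ and $\sup_{i\ge0}2^{-i}(i+1)^6<\infty$, condition (1) gives $\gamma_j\le1$ when $C_0$ is large. Therefore $b_j\ge n\gamma_j$.

Fix adjacent datasets that differ at index $i$. Given the past, $v_t$ is a Gaussian mechanism on the fixed inner product space $T_{w_t}\mathcal M$. Its sensitivity is at most $2^{j+1}\alpha/b_j$ if $i\in I_t$, and is zero otherwise. By balance and the identity $d=\rho n^2r^2$, the steps of level $j$ together cost at most

$$\frac{2N_jb_j}{n}\cdot\frac{2\cdot4^j\alpha^2}{b_j^2\sigma_j^2}=\frac{\rho\omega_j}{3}\cdot\frac{n\gamma_j}{b_j}\le\frac{\rho\omega_j}{3}.$$

The claim follows from $\sum_j\omega_j\le\pi^2\theta/6$. ∎

#### A.1.2 Proof of Claim 2

If any stage is run, then $\alpha_k\le\alpha_K\le L_0/32$. Since $T\le129\kappa$, the left side of (1) at stage $k$ is at most $130C_02^{-k}/C_1$. For large $C_1$, this is at most $(k+1)^{-6}$ for all $k$. So every stage is admissible.

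Condition on the batches, which are independent of the data. If they are unbalanced, the output is constant. Otherwise Claim 1 bounds the privacy parameter by

$$\frac{\pi^2\rho}{18}\sum_{k\ge0}(k+1)^{-2}=\frac{\pi^4}{108}\rho<\rho.$$

Averaging over data-independent randomness preserves zCDP. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Lemma 3

*Part 1.* At level $j<J$, we have $\mathrm{dist}(w_{t'},w_t)\le2^j\eta$, so $\|g_i\|\le2^j\alpha$. At level $J$, we have $\|g_i\|\le L_0\le2^J\alpha$. Thus clipping is inactive, and

$$e_t=\mathrm{PT}^{w_{t'}\to w_t}e_{t'}+Y_t+\xi_t,\qquad Y_t=\frac1{b_j}\sum_{i\in I_t}g_i-\frac1n\sum_{i=1}^ng_i,\tag{2}$$

where the first term is absent at level $J$. The same isometry acts on $v_{t'}$ and on the old gradients, so no curvature term appears.

The batch $I_t$ is independent of the past. If $b_j=n$, then $Y_t=0$. Otherwise, condition on the past. A variance computation gives $\mathbb E\|Y_t\|\le2^j\alpha/\sqrt{b_j}$. Exchanging one index changes $\|Y_t\|$ by at most $2^{j+1}\alpha/b_j$. This also bounds the increments of the Doob martingale that reveals the batch one index at a time. By Azuma's inequality, $\|Y_t\|$ has subgaussian norm at most $C2^j\alpha/\sqrt{b_j}\le C\omega_j\alpha$.

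The subgaussian norm of $\|\xi_t\|$ is at most $C\sigma_j\sqrt d=C\omega_j\alpha$. The level of $t'$ exceeds that of $t$, so unrolling (2) uses each level at most once. The triangle inequality gives the bound $C\alpha\sum_j\omega_j\le C\theta\alpha$.

*Part 2.* The cost is at most $2\sum_jN_jb_j$. By (1), $2^J\le2/r$. Also $2^jN_j\le T+2^J$. The cost bound follows from

$$N_jn\gamma_j\le\frac{12nr^2(T+2^J)^2}{\omega_j^3},\qquad N_j\min\left\{n,\frac{4^j}{\omega_j^2}\right\}\le\frac{T\sqrt n}{\omega_j}+n.$$

*Part 3.* The number of batches of level $j$ that contain a given index is binomial with mean $N_jb_j/n$. If $b_j=n$, it is deterministic. Otherwise its mean is at least $\lambda$, and it exceeds twice its mean with probability at most $e^{-\lambda/3}$. Since $J+1\le2/r$, a union bound gives $n(2/r)(r/2n)^4\le r^3/8$. ∎

#### A.2.2 Proof of Theorem 4

Strong convexity and the gradient bound imply that $\mathcal W$ is compact and that $F-F^*\le L_0^2/(2\mu)$ on $\mathcal W$. This gives the bound with $1$ in the minimum, and settles the case $K=0$.

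Otherwise there are at most $\log_2(1/r)+2\le2/r$ stages, and the cost follows from Lemma 3. Imbalance has total probability at most $r^2$, so it contributes at most $r^2L_0^2/(2\mu)$ to the risk. It remains to analyze the run without the balance check.

*One step.* Within a stage, put $\Delta_t=F(w_t)-F^*$. By smoothness and the choice of $u_t$, every $u\in U(w_t)$ satisfies

$$\Delta_{t+1}\le\Delta_t+\langle\operatorname{grad}F(w_t),u\rangle+2\eta\|e_t\|+L\eta^2/2.$$

Let $w^*$ be the minimizer, let $u^*=\mathrm{Exp}_{w_t}^{-1}(w^*)$, and let $D=\|u^*\|$. Strong convexity gives

$$\langle\operatorname{grad}F(w_t),u^*\rangle\le-\Delta_t-\mu D^2/2\le-D\sqrt{2\mu\Delta_t}.$$

Take $u=u^*$ if $D\le\eta$, and $u=\eta u^*/D$ otherwise. In both cases,

$$\Delta_{t+1}\le\big(\Delta_t-\eta\sqrt{2\mu\Delta_t}\big)_++2\eta\|e_t\|+L\eta^2/2.\tag{3}$$

Put $x_t=\sqrt{2\mu\Delta_t}/\alpha$. Since $x^2-2x/\kappa\ge-1/\kappa$ for all $x$, inequality (3) yields

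$$x_{t+1}^2\le x_t^2-\frac{2x_t}{\kappa}+\frac{4\|e_t\|/\alpha+2}{\kappa}.\tag{4}$$

*One stage.* Let $A=\frac1{T\alpha}\sum_{t<T}\|e_t\|$. Since $128\le T/\kappa\le129$, summing (4) gives

$$\min_{t<T}x_t\le\frac{x_0^2}{256}+2A+1,\qquad x_T^2\le\min_{t<T}x_t^2+129(4A+2).\tag{5}$$

Call the stage *good* if $A\le1/2$. A good stage with $x_0\le64$ ends with $x_T^2\le18^2+516<32^2$. The next stage halves $\alpha$, so it again starts with $x_0\le64$. Stage $K$ starts with $x_0\le64$ by the definition of $K$.

*All stages.* Write $A_k$ for the value of $A$ in stage $k$. If all stages are good, then $2\mu(F(w^{\rm priv})-F^*)\le32^2\alpha_0^2$. Otherwise let $k$ be the largest index of a bad stage. That stage starts with $x_0\le64$, so (5) gives

$$2\mu(F(w^{\rm priv})-F^*)\le64^2\alpha_k^2+129\sum_{i\le k}(4A_i+2)\alpha_i^2.$$

We have $\sum_{i\le k}\alpha_i^2\le\frac43\alpha_k^2\le\frac83A_k\alpha_k^2$. Hence, in every case,

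$$\mu(F(w^{\rm priv})-F^*)\le C\alpha_0^2\Big(1+\sum_{k=0}^K4^kA_k\mathbf 1\{A_k>1/2\}\Big).$$

By Lemma 3, $\|A_k\|_{\psi_2}\le C(k+1)^{-2}$. It follows that $\mathbb E[A_k\mathbf 1\{A_k>1/2\}]\le Ce^{-c(k+1)^4}$. The expected sum is therefore bounded by an absolute constant. Finally, $\alpha_0^2\le2C_1^2L_0^2(r^2+\kappa^2r^4)$.

For the last assertion, take $\rho=\epsilon^2/(9\log(1/\delta))$, which gives $\kappa r\le3$. ∎

#### A.2.3 Proof of Theorem 5

Under Assumption 2, smoothness gives

$$F(w_{t+1})\le F(w_t)-\eta\|v_t\|+\eta\|e_t\|+L\eta^2/2.\tag{6}$$

The PL condition gives $\|v_t\|\ge\sqrt{2\mu\Delta_t}-\|e_t\|$, so (3) holds. It also gives $F-F^*\le L_0^2/(2\mu)$. The rest of the proof of Theorem 4 uses only these two facts. ∎

#### A.2.4 Proof of Theorem 6

The case $\alpha>L_0$ is trivial. Otherwise $r\le1$, and the left side of (1) is at most $C_0(2C_1^{-3}+2C_1^{-1}+C_1^{-2})\le1$. Privacy and cost follow from Claim 1 and Lemma 3. Imbalance contributes at most $r^2L_0^2\le\alpha^2$ to the expectation.

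Summing (6) gives $\frac1T\sum_t\|v_t\|\le\alpha(1+A)$, with $A$ as above. Each of the $T/2$ smallest norms is therefore at most $2\alpha(1+A)$. By Lemma 3, the run without the balance check satisfies

$$\mathbb E\|\operatorname{grad}F(w^{\rm priv})\|^2\le8\alpha^2\,\mathbb E(1+A)^2+\frac4T\sum_{t<T}\mathbb E\|e_t\|^2\le C\alpha^2.\qquad∎$$

### A.3 Proof of Theorem 7

We use the packing method for zCDP of Bun & Steinke (2016). For $s\ge1$, put

$$m(s)=\max\{1,\lfloor0.06\sqrt{ds/\rho}\rfloor\}.$$

Since $\rho\le1$,

$$0.03\sqrt s\,r\le m(s)/n\le\sqrt s\,r.\tag{7}$$

**Lemma 9.** *Let $M\ge e^{0.06ds}$. Suppose each of the datasets $Z_1,\dots,Z_M$ differs from $Z_0$ in at most $m(s)$ records, and let $B_1,\dots,B_M$ be disjoint sets of outputs. For any $\rho$-zCDP algorithm, there is an $a$ such that its output on $Z_a$ misses $B_a$ with probability at least $1/30$.*

*Proof.* Let $P_a$ be the output law on $Z_a$. Choose $a$ with $P_0(B_a)\le1/M\le1/2$. We use the inequality

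$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2,\tag{8}$$

which holds for every event $E$.

If $m(s)=1$, then $\mathrm{KL}(P_0\|P_a)\le1$. By (8), $P_a(B_a^c)\ge e^{-2}/4>1/30$.

Otherwise $\mathrm{KL}(P_a\|P_0)\le0.0036\,ds\le\frac1{16}\log M$. If $\log M\le2$, Pinsker's inequality gives $P_a(B_a)\le3/4$. If $\log M>2$, the same bound follows from (8). ∎

**Lemma 10.** *For $s\ge1$ and $o\in\mathbb H^d$, there are at least $e^{0.06ds}$ points $p_a$ at distance $s$ from $o$ whose pairwise distances are at least $s$.*

*Proof.* The unit ball of $\mathbb R^{d-1}$ contains at least $\cosh^{d-1}(s/2)$ points with separation $1/\cosh(s/2)$. Lift them to a unit hemisphere in $T_o\mathbb H^d$. For unit vectors $u,u'$, the distance $D$ between $\mathrm{Exp}_o(su)$ and $\mathrm{Exp}_o(su')$ satisfies $\sinh(D/2)=\frac12\|u-u'\|\sinh s$. For the lifted points this gives $D\ge s$. Finally, $\log\cosh(s/2)\ge s\log\cosh(1/2)\ge0.12s$ and $d-1\ge d/2$. ∎

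*Proof of Theorem 7(a).* Put $s=\min\{(\kappa r/300)^2,\ r^{-2},\ \bar\zeta/5\}$.

Suppose first that $s<1$. It then suffices to prove the bound $c(L_0^2/\mu)\min\{1,r^2\}$. Let $\mathcal W$ be the centered Euclidean ball of radius $L_0/(2\mu)$. Choose $2^d$ points $u_a$ in the unit ball with separation $1/2$.

In $Z_0$, every loss is $\frac\mu2\|w\|^2$. To obtain $Z_a$, subtract $\frac{L_0}2\langle u_a,w\rangle$ from $m=\min\{n,m(1)\}$ of the losses. The minimizers $mL_0u_a/(2\mu n)$ have separation $mL_0/(4\mu n)$. Apply Lemma 9 to the open balls around them of half this radius. Strong convexity and (7) give the bound.

Now suppose that $s\ge1$, and put $m=m(s)\le n$. Multiply all distances in $\mathbb H^d$ by $h=L_0m/(6\mu sn)$. Let $\mathcal W$ be the ball of radius $2sh$ around $o$, so that $\zeta\le1+4s\le\bar\zeta$. Take the points $p_a$ of Lemma 10, and choose $p'_a\in\mathcal W$ so that $p_a$ is the midpoint of $o$ and $p'_a$.

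In $Z_0$, every loss is $\frac\mu2\mathrm{dist}^2(\cdot,o)$. To obtain $Z_a$, add $\frac{\mu n}{2m}\mathrm{dist}^2(\cdot,p'_a)$ to $m$ of the losses. On $\mathcal W$, every gradient has norm at most $6\mu shn/m=L_0$. By (7), every Hessian has norm at most

$$\mu(1+2s)+\frac{\mu n}{m}(1+4s)\le\frac{8\mu sn}{m}\le\frac{300\mu\sqrt s}{r}\le L.$$

The average loss of $Z_a$ is $2\mu$-strongly g-convex and is minimized at $p_a$. Apply Lemma 9 to the open balls of radius $sh/2$ around the $p_a$. The expected excess risk on some $Z_a$ is at least $\mu(sh/2)^2/30\ge c\,sr^2L_0^2/\mu$. Since $\kappa r\ge300$, this is the claimed bound. ∎

*Proof of Theorem 7(b).* Take $o=w^0$, $s=(L\Delta/(L_0^2r))^{2/3}\in[1,r^{-2}]$ and $m=m(s)\le n$. Distances are those of $\mathbb H^d$ multiplied by $h=L_0/L$.

In $Z_0$, every loss is zero. In $Z_a$, $m$ of the losses equal $L_0h\log\cosh(\mathrm{dist}(\cdot,p_a)/h)$. At distance $Dh$ from $p_a$, this function has gradient norm $L_0\tanh D$, and its Hessian has eigenvalues $L\cosh^{-2}D$ and $L$. Thus Assumption 1 holds. By (7), the initial gap is at most $(m/n)L_0hs\le\Delta$.

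Outside the ball of radius $sh/2$ around $p_a$, the gradient of the average has norm at least $cL_0\sqrt s\,r=c(L\Delta L_0r^2)^{1/3}$. Lemma 9 completes the proof. ∎

### A.4 Proof of Theorem 8

#### A.4.1 A localized expansion of the squared distance

Use the half-space model of $\mathbb H^d$. Its points are $w=(x,y)\in\mathbb R^{d-1}\times(0,\infty)$, and its metric is $(|dx|^2+dy^2)/y^2$. Let $N$ be a sufficiently large integer, and put $y_0=2^{-N}$ and $\Lambda=N^3$. For $u\in[0,1]$, define

$$p_u=(u\mathbf e_1,y_0),\qquad q_u=\tfrac12\mathrm{dist}^2(\cdot,p_u),\qquad s_u(w)=\sqrt{|x-u\mathbf e_1|^2+(y+y_0)^2}.$$

The distance formula in this model is

$$\cosh^2\frac{\mathrm{dist}(w,p_u)}2=\frac{s_u(w)^2}{4yy_0}.\tag{9}$$

Let $\mathcal W$ be the ball of radius $N$ around $(0,1)$. By (9), it contains every $p_u$.

The nodes of our tree are the dyadic intervals $v\subseteq[0,1]$ of length $|v|\ge2^{-N}$. A node used as a subscript of $p$, $q$ or $s$ stands for its midpoint. Write $v'$ for the parent of $v$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For each non-root node, define

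$$g_v=\chi_v\cdot(q_v-q_{v'}),\qquad\chi_v=\chi\Big(\frac{s_v}{\Lambda|v|}\Big).$$

For a function $g$, write $[g]=\|\operatorname{grad}g\|+\|\operatorname{Hess}g\|_{\rm op}$, evaluated pointwise.

**Lemma 11.** *The following hold on $\mathcal W$, with constants independent of $d$.*

1. *$\sum_v[g_v]\le CN\log N$.*
2. *For a leaf $v^*$, let $F=q_{\rm root}+\sum g_v$, where the sum runs over the non-root nodes on the path to $v^*$. Then $|F-q_{v^*}|+[F-q_{v^*}]\le1/2$.*

*Proof.* The Christoffel symbols of the half-space give $[g]\le C(y|Dg|+y^2\|D^2g\|_{\rm op})$, where $D$ is the Euclidean derivative. Since $s_u\ge y$, direct differentiation gives

$$[\log s_u]\le\frac{Cy}{s_u},\qquad|\partial_u\log s_u|\le\frac1{s_u},\qquad[\partial_u\log s_u]\le\frac{Cy}{s_u^2},\qquad[\chi_v]\le\frac{Cy}{s_v}.\tag{10}$$

Put $\beta_u=\log(s_u^2/(4yy_0))$. On $\mathcal W$, we have $0\le\beta_u\le2N$ and $[\beta_u]\le C$. By (9), $q_u=\phi(\beta_u)$, where $\phi(2\log\cosh(t/2))=t^2/2$. The function $\phi$ is smooth on $[0,\infty)$, and $\phi'=t\coth(t/2)$ in this parametrization. Thus $\phi'(\beta)\le C(1+\beta)$, and further differentiation shows that $\phi''$ and $\phi'''$ are bounded.

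We may therefore write $q_v-q_{v'}=\Phi_v\delta_v$, where

$$\delta_v=2\log\frac{s_v}{s_{v'}},\qquad\Phi_v=\int_0^1\phi'(\beta_{v'}+t\delta_v)\,dt,\qquad|\Phi_v|\le CN,\qquad[\Phi_v]\le C.$$

The product rule gives

$$[g_v]\le C\Big(\big(1+Ny/s_v\big)|\delta_v|+N[\delta_v]\Big).\tag{11}$$

The same bound holds for $(1-\chi_v)(q_v-q_{v'})$.

Fix $w\in\mathcal W$. Below, $\sigma$ ranges over the powers of two in $[\max\{y,y_0\},4\Lambda]$. There are $O(N)$ of them, and $\sum_\sigma y/\sigma\le2$. Hence

$$\sum_\sigma(1+Ny/\sigma)\le CN.\tag{12}$$

*Far nodes: $s_v\ge|v|$.* The midpoints of $v$ and $v'$ are $|v|/2$ apart, so $s_u\ge s_v/2$ between them. Integrating (10) gives $|\delta_v|\le C|v|/s_v$ and $[\delta_v]\le C|v|y/s_v^2$. The right side of (11) is then at most

$$C\frac{|v|}{s_v}\Big(1+\frac{Ny}{s_v}\Big).\tag{13}$$

Only nodes with $s_v\le2\Lambda|v|$ contribute to the sum. Those with $\sigma/2<s_v\le\sigma$ have $O(\log\Lambda)$ possible lengths, and there are $O(\sigma/|v|)$ of them of each length. By (12), the far nodes contribute $O(N\log N)$ in total.

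*Near nodes: $s_v<|v|$.* The parent of a near node is near, and each node has at most two children. By (10) and (11), the near nodes contribute at most

$$C\sum_{v\ {\rm near}}\Big(\log\frac{2|v|}{s_v}+\frac{Ny}{s_v}\Big)\le C\sum_{v\ {\rm near}}\ \sum_{\sigma:\ s_v\le\sigma\le|v|}\Big(1+\frac{Ny}{\sigma}\Big).$$

Here the root is included in the sums if it is near. We have also dropped the term $Ny|\delta_v|/s_v$ from (11). That term comes from differentiating $\chi_v$, which equals $1$ around $w$ for a near node.

Fix $\sigma$. The nodes with $s_v\le\sigma\le|v|$ have distinct midpoints, which are multiples of $\sigma/2$ within distance $\sigma$ of $x_1$. There are at most five such nodes. By (12), the near nodes contribute $O(N)$. This proves part 1.

For part 2, telescoping gives

$$q_{v^*}-F=\sum_{v\text{ on the path}}(1-\chi_v)(q_v-q_{v'}).$$

Each term is supported where $s_v\ge\Lambda|v|$. There, its value is $O(N/\Lambda)$, and so are its first two derivatives by (13). The sum is $O(N^2/\Lambda)=O(1/N)$. ∎

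#### A.4.2 Hiding the path

We take $n$ even. For odd $n$, keep one entry of each column below at zero and multiply the others by $n/(n-1)$. This changes only constants.

For $b\in\{0,1\}$, a *column of mean $b$* is a uniformly random vector in $\{\pm n/(2\lfloor\sqrt n\rfloor)\}^n$ with exactly $n/2+b\lfloor\sqrt n\rfloor$ positive entries. Its average is exactly $b$, and its entries have magnitude at most $\sqrt n$.

Suppose at most $n/4$ entries have been revealed. Under mean $0$, a new entry is positive with probability in $[1/3,2/3]$. Under mean $1$, this probability is larger by at most $4/(3\sqrt n)$. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(\text{new entry under mean }1\ \|\ \text{new entry under mean }0)\le8/n.\tag{14}$$

Choose a leaf $v^*$ uniformly at random. Given $v^*$, draw independent columns $(a_{v,i})_{i\le n}$ for the non-root nodes, of mean $1$ on the path to $v^*$ and mean $0$ elsewhere. Set

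$$f_i=q_{\rm root}+\sum_va_{v,i}\,g_v.\tag{15}$$

The average of these losses is the function $F$ of Lemma 11. It is $\frac12$-strongly g-convex on $\mathcal W$. Moreover, $[f_i]\le C_2\sqrt n\,N\log N$ on $\mathcal W$ for an absolute constant $C_2\ge1$.

**Lemma 12.** *Put $B=\lceil2\log_2(5\Lambda n)\rceil$, $S=\lfloor N/(2B)\rfloor$ and $m=\lfloor n/100\rfloor$. If $Q+1\le m(S-1)/4$, then any algorithm making at most $Q$ calls to (15) has excess risk at least $N^2/40$ with probability at least $1/3$.*

*Proof.* Call a node $v$ *visible* from $w$ if $s_v(w)\le2\Lambda|v|$. At most $5\Lambda$ nodes of each depth are visible from a point, and the parent of a visible node is visible.

We strengthen the oracle so that a call $(i,w)$ reveals $a_{v,i}$ for every node $v$ visible from $w$. These entries determine the IFO answer. Fix the algorithm's random coins and count its output as one more call. After that call, append calls at $p_v$ for all leaves $v$.

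Let $v_k$ be the node of depth $kB$ on the hidden path. Let $\tau_k$ be the index of the first call from which $v_k$ is visible. These indices are finite and nondecreasing. We claim that

$$\Pr(\tau_{k+1}-\tau_k\ge m)\ge1/2\qquad\text{for }1\le k<S.\tag{16}$$

Condition on $v_k$ and on the columns of all nodes that are not strict descendants of $v_k$. No strict descendant is visible before call $\tau_k$. The conditioning therefore determines $\tau_k$ and all queries up to and including that call. It leaves $v_{k+1}$ uniform among $2^B$ nodes.

Consider $v_{k+1}$ together with the answers to the $m$ calls starting at $\tau_k$. We compare two laws for this pair.

- Under $P$, all nodes deeper than $(k+1)B$ have mean $0$, and the other means are unchanged.
- Under $P'$, all strict descendants of $v_k$ have mean $0$.

Let $E$ be the event that $v_{k+1}$ is visible from one of these calls. The true experiment and $P$ can be coupled to agree until such a call is made. Hence the true conditional probability of $E$ is $P(E)$.

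Under $P'$, the calls are independent of $v_{k+1}$, so $P'(E)\le5\Lambda m2^{-B}\le2^{-B/2}$. Given $v_{k+1}$, the two laws differ in $B$ columns, and at most $m$ entries of each are revealed. By (14) and the chain rule, $\mathrm{KL}(P\|P')\le8Bm/n$. Since $B\ge8$, inequality (8) gives

$$P(E)\le\frac{0.08B+\log2}{(B/2)\log2}<\frac12.$$

This proves (16).

Let $X$ count the indices $1\le k<S$ with $\tau_{k+1}-\tau_k\ge m$. Then $X\le S-1$ and $\mathbb EX\ge(S-1)/2$. So $X\ge(S-1)/4$ with probability at least $1/3$. On that event, $\tau_S>Q+1$, and $v_S$ is not visible from the output $w$. Consequently,

$$s_{v^*}(w)\ge s_{v_S}(w)-|v_S|/2\ge2^{-SB}\ge2^{-N/2}.$$

By (9) and $s_{v^*}\ge y$, we get $\cosh^2(\mathrm{dist}(w,p_{v^*})/2)\ge2^{N/2}/4$. Thus $\mathrm{dist}(w,p_{v^*})\ge N/4$. By Lemma 11,

$$F(w)-F(p_{v^*})\ge N^2/32-1\ge N^2/40.\qquad∎$$

#### A.4.3 Completing the proof

Let $C_3$ be a sufficiently large absolute constant.

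*Case $\kappa\le C_3\sqrt n\,\ell^2$.* It suffices to prove $Q\ge cn$. On the centered Euclidean ball of radius $L_0/(2\mu)$, take

$$f_i(w)=\frac\mu2\|w\|^2-\frac{L_0a_i}{2\sqrt n}\,w_1,$$

where $(a_i)$ is a column of mean $0$ or $1$. Assumption 1 holds, and the two possible minimizers are $L_0/(2\mu\sqrt n)$ apart.

If $Q\le n/100$, then (14) and Pinsker's inequality bound the total variation distance between the two output laws by $0.2$. Under one of the two means, the output is then at least $L_0/(4\mu\sqrt n)$ from the minimizer with probability at least $0.4$. The expected excess risk is at least $L_0^2/(80\mu n)$, contrary to the hypothesis.

*Case $\kappa>C_3\sqrt n\,\ell^2$.* Put $N=\lfloor\kappa/(2C_2\sqrt n\,\ell)\rfloor$. Then $\log N\le\ell$, so the losses (15) satisfy $[f_i]\le\kappa/2$. Also $B=O(\ell)$ and $N\ge C_3\ell/(4C_2)$. For large $C_3$, Lemma 11 therefore applies, and $S-1\ge\max\{1,cN/\ell\}$.

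Multiply distances by $h=L_0/L$ and losses by $2\mu h^2$. The losses become $L_0$-Lipschitz and $L$-smooth, and their average becomes $\mu$-strongly g-convex. If $Q+1\le m(S-1)/4$, then Lemma 12 gives expected excess risk at least

$$\frac13\cdot2\mu h^2\cdot\frac{N^2}{40}\ge c'\frac{L_0^2}{\mu n\ell^2}$$

for an absolute constant $c'>0$. This contradicts the hypothesis when the constant in Theorem 8 is small enough. Hence $Q\ge cnN/\ell\ge c\kappa\sqrt n/\ell^2$, which in this case is also at least $cn$. ∎
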